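# FINITE CONVERGENCE OF BUNDLE METHODS FOR A PIECEWISE LINEAR FUNCTION WITHOUT THE HAAR CONDITION: RESET STRATEGIES, MEMORY BOUNDS, COUNTEREXAMPLES

Claude

*Autonomous unpublished manuscript*

**Abstract.** The BT-algorithm of Schramm and Zowe minimizes a convex piecewise linear function of $n$ variables in finitely many steps with a bundle of $n+2$ cuts, provided a Haar condition holds. We ask how much memory is needed without this condition, if the usual descent test with parameter $m_1<1$ is left unchanged. We assume that the function is bounded below, that the oracle returns affine pieces, and that the proximal parameter stays between positive bounds and does not grow during null steps. Consider first strategies that merely delete cuts which were dispensable for the last subproblem. Then $2n+1$ cuts suffice, and even deletion at random succeeds with probability one. With $2n-4$ cuts, $n\ge3$ and $m_1\ge1-1/n$, every such strategy fails on a function of the form $\|Ax\|_\infty$. Deletion by age fails in four variables, for every bundle size and every $m_1$. If aggregated and downshifted cuts are admitted, then $n+3$ cuts suffice.

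**Key words.** nondifferentiable optimization, bundle methods, finite convergence, positive bases

**AMS(MOS) subject classifications.** 90C25, 65K05, 52A35

## 1. Introduction and outline of the ideas

We consider the problem

$$\text{minimize } f(x):=\max_{\ell\in P}\ell(x),\qquad x\in\mathbb R^n,\tag{1.1}$$

where $P$ is a finite set of affine functions, the *pieces*. We assume that $f$ is bounded below, so that the set $X^*$ of minimizers is nonempty. The set $P$ may be huge, and we have access to it only through an oracle which

$$\text{returns, for given } y, \text{ one piece } \ell \text{ with } \ell(y)=f(y).\tag{1.2}$$

### 1.1. The bundle iteration

A *cut* is an affine minorant of $f$. A *bundle* $B$ is a finite set of cuts, and $f_B:=\max_{\ell\in B}\ell$ is its model. Fix $0<m_1<1$ and a starting point $x_1$ with piece $\ell_1$, and put $B_1:=\{\ell_1\}$.

(1.3) **Iteration $x_k\to x_{k+1}$:**

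1. Choose $t_k>0$ and compute
$$y_{k+1}:=\arg\min_y\Big\{f_{B_k}(y)+\frac1{2t_k}\|y-x_k\|^2\Big\},\qquad v_k:=f_{B_k}(y_{k+1})-f(x_k).$$
If $v_k=0$, stop. Otherwise get the piece $\ell_{k+1}$ at $y_{k+1}$.
2. If $f(y_{k+1})-f(x_k)<m_1v_k$, put $x_{k+1}:=y_{k+1}$ (**Serious Step**). Otherwise put $x_{k+1}:=x_k$ (**Null Step**).
3. **Reset:** Choose a bundle $B_{k+1}\ni\ell_{k+1}$ with at most $J_{\max}$ cuts.

We require throughout that

$$0<\underline t\le t_k\le T,\qquad t_{k+1}\le t_k\ \text{ if } k \text{ and } k+1 \text{ are both Null Steps.}\tag{1.4}$$

This covers Kiwiel's proximity control [8]. It also covers the inner iteration of the BT-algorithm [14], when that is run with a lower bound on $t$ as in its first versions. The counterexamples below apply to BT without this bound as well.

The subproblem in step 1 yields the aggregate quantities

$$z_k:=\frac{x_k-y_{k+1}}{t_k},\qquad \bar\ell_k(y):=f_{B_k}(y_{k+1})+z_k^T(y-y_{k+1}),\qquad \sigma_k:=f(x_k)-\bar\ell_k(x_k).$$

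Let $A_k\subset B_k$ be the set of *active* cuts, that is, those which attain $f_{B_k}(y_{k+1})$. The optimality conditions give

$$\bar\ell_k\in\operatorname{conv}A_k,\qquad \sigma_k\ge0,\qquad v_k=-t_k\|z_k\|^2-\sigma_k.\tag{1.5}$$

Thus $v_k=0$ certifies that $x_k$ is optimal.

We call $B'\subset B_k$ *sufficient* if $\bar\ell_k\in\operatorname{conv}B'$. Equivalently, the subproblem with $B'$ in place of $B_k$ produces the same $y_{k+1}$ and $v_k$. A *selection strategy* is any reset of the form

$$B_{k+1}=B_k'\cup\{\ell_{k+1}\}\quad\text{with } B_k'\subset B_k \text{ sufficient.}\tag{1.6}$$

By Carathéodory's theorem this can always be done with $J_{\max}=n+2$.

### 1.2. Finite convergence and the Haar condition

Following Kiwiel [7], Schramm and Zowe [14, Theorem 2.12] state that their selection strategy with $J_{\max}=n+2$ stops after finitely many steps if, at the solution $x^*$,

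$$\text{any } n \text{ or fewer pieces that attain } f(x^*) \text{ have linearly independent gradients.}\tag{1.7}$$

This condition is restrictive. It fails for $\|Ax-b\|_\infty$ when the system is consistent and $n\ge2$. It also fails for both examples with which [14] illustrates finite convergence, Goffin's function and the Held–Karp dual, since these are constant in the direction $(1,\dots,1)^T$.

Without (1.7), finite convergence is known if all cuts are kept. It is also known if the descent test is changed, so that Serious Steps are accepted only where the model is exact or at vertices of the model. See Ruszczyński [13], Kiwiel [9], and Frangioni [5]. Recent work on the unchanged test with limited memory gives convergence rates; see Díaz and Grimmer [3] and Lin and Zhang [10]. We know of no treatment of the following question.

> *Can the Haar condition be traded for memory? That is, how many cuts must be stored, and which ones, for iteration (1.3) to stop on every problem (1.1)?*

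### 1.3. Reserve concept

Close to the solution, the model already has the correct minimal value, and $y_{k+1}$ is the projection of $x_k$ onto the set of its minimizers. The bundle method then becomes a relaxation method for linear inequalities in the spirit of [11], [12], and such a method can spiral.

For an illustration let $f(u,s):=\max\{|s|,a_0^Tu,\dots,a_4^Tu\}$, where the $a_j\in\mathbb R^2$ are the vertices of a regular pentagon centered at $0$. Suppose the cuts $\pm s$ are in the bundle. A small iterate $(u,0)$ which lies $18^\circ$ ahead of $a_j$ is projected to a point $18^\circ$ ahead of $a_{j+1}$, and it shrinks by the factor $\sin18^\circ$. If $m_1\le0.69$ and inactive cuts are dropped, this goes on forever.

Our remedy is to keep a *reserve* of possibly inactive cuts. One part of it positively spans the lineality space of a cone of observed gradients. The other part records a direction that makes an acute angle with the remaining gradients. The size of the first part is governed by Steinitz's bound $2n$ for positive bases, where (1.7) allows one to work with Carathéodory's bound $n+1$. The resulting factor two cannot be avoided by selection. Under (1.2) and (1.4) we prove:

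- **(i)** For $J_{\max}\ge2n+1$ and every $m_1$, a deterministic selection strategy stops on every problem (1.1). Deleting a dispensable cut at random does so with probability one (Theorem 3.3).
- **(ii)** With aggregated and downshifted cuts, $J_{\max}=n+3$ suffices for every $m_1$ (Theorem 3.5).
- **(iii)** For every $M$ and $m_1$ there is a problem in $\mathbb R^4$ which defeats all selection strategies that discard a cut after $M$ consecutive inactive iterations (Theorem 4.2). In particular, (1.7) cannot be omitted from [14, Theorem 2.12].
- **(iv)** If $3\le p\le n$ and $m_1>1-1/(p-1)$, there is a problem in $\mathbb R^n$ which defeats *every* selection strategy with $J_{\max}\le n+p-4$, even one that knows $f$ in advance (Theorem 4.3).

Aggregation is usually regarded as an obstacle to finite convergence. By (ii) and (iv), it nearly halves the required memory when $n$ is large and $m_1$ is close to $1$.

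Section 2 describes the final phase of an infinite run, §3 contains the positive results, and §4 the counterexamples.

We normalize $\min f=0$. The norm is Euclidean, and $L$ is the largest norm of the gradient of a piece. For a set $B$ of cuts, $G(B)$ is the set of their gradients and $X_B:=\{x\mid f_B(x)\le0\}\supset X^*$. We call $B$ *balanced* if $0\in\operatorname{conv}G(B)$.

## 2. Bundle iteration: The final phase

All resets in this paper use cuts with gradients of norm at most $L$, and they satisfy

$$f_{B_{k+1}}\ge\max\{\ell_{k+1},\ \bar\ell_k-2^{-k}\}.\tag{2.1}$$

The first lemma is standard (see [1], [8], [14]). We include the proof because of the shift in (2.1).

**LEMMA 2.1.** *If the run is infinite, then $v_k\to0$, $z_k\to0$, $\sigma_k\to0$, and both $x_k$ and $y_k$ converge to some $x^*\in X^*$.*

*Proof.* Put $W_k:=\frac{t_k}2\|z_k\|^2+\sigma_k$. The optimal value of the subproblem is $f(x_k)-W_k$, and $W_k\le|v_k|\le2W_k$. If $k$ and $k+1$ are Null Steps, then (2.1) and (1.4) give

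$$W_{k+1}\le W_k+2^{-k}-\frac1{2T}\|y_{k+2}-y_{k+1}\|^2.\tag{2.2}$$

If $k$ is a Serious Step, then $f(x_{k+1})-\bar\ell_k(x_{k+1})\le|v_k|$, and hence

$$W_{k+1}\le|v_k|+2^{-k}+\frac T2\|z_k\|^2\le\Big(1+\frac T{2\underline t}\Big)|v_k|+2^{-k}.\tag{2.3}$$

The sum of the $|v_k|$ over the Serious Steps is at most $f(x_1)/m_1$. If there are infinitely many Serious Steps, (2.2) and (2.3) therefore yield $v_k\to0$. Otherwise (2.2) shows that $y_{k+2}-y_{k+1}\to0$. For large $k$ we then have

$$v_{k+1}\ge\ell_{k+1}(y_{k+2})-f(x_k)\ge m_1v_k-L\|y_{k+2}-y_{k+1}\|,$$

and again $v_k\to0$. By (1.5), $z_k$, $\sigma_k$ and $y_{k+1}-x_k$ tend to $0$.

For $\bar x\in X^*$ and a Serious Step $k$, the inequality $\bar\ell_k(\bar x)\le f(x_k)$ gives

$$\|x_{k+1}-\bar x\|^2\le\|x_k-\bar x\|^2+2T|v_k|.$$

So the $x_k$ have a cluster point $x^*$. It is optimal, because $\bar\ell_k\le f$ and $z_k,\sigma_k\to0$. The last inequality with $\bar x=x^*$ shows that $x_k\to x^*$. □

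By Hoffman's error bound [6], and since $P$ is finite, there is $\kappa>0$ such that for all nonempty $B\subset P$

$$\max\{f_B(x),0\}\ge\kappa\operatorname{dist}(x,X_B)\quad\text{for all }x,\tag{2.4}$$

$$\operatorname{dist}(0,\operatorname{conv}G(B))\ge\kappa\quad\text{unless } B \text{ is balanced.}\tag{2.5}$$

The next lemma is the usual mechanism behind finite termination of the proximal point method [4].

**LEMMA 2.2.** *Let $B\subset P$ satisfy $f_B\ge0$, let $t\ge\underline t$, and let $\operatorname{dist}(x,X^*)\le\underline t\kappa$. Then $f_B+\frac1{2t}\|\cdot-x\|^2$ is minimized by the projection $\hat x$ of $x$ onto $X_B$.*

*Proof.* Let $y$ be arbitrary, with projection $\hat y$ onto $X_B$. We have $(\hat x-x)^T(\hat y-\hat x)\ge0$ and $\|\hat x-x\|\le t\kappa$. Hence by (2.4)

$$\tfrac12\|y-x\|^2-\tfrac12\|\hat x-x\|^2\ge(\hat x-x)^T(y-\hat x)\ge-t\kappa\|y-\hat y\|\ge-tf_B(y).$$

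Since $f_B(\hat x)=0$, the assertion follows. □

Whenever we study an infinite run, we move the origin to its limit $x^*$. A cut is then exact at $x^*$ if and only if it is *linear*.

**LEMMA 2.3.** *In an infinite run of a selection strategy, the following hold for all large $k$.*

- (a) *$A_k$ is balanced and consists of linear cuts.*
- (b) *$y_{k+1}$ is the projection of $x_k$ onto $X_{B_k}$, and $v_k=-f(x_k)$.*
- (c) *$f(x_k)>0$ and $f(y_{k+1})>0$.*
- (d) *$\|x_k\|\le2f(x_k)/\kappa$.*
- (e) *With $N:=2^{|P|}$, one of the steps $k,\dots,k+N$ is a Serious Step.*

*Proof.* We have $y_{k+1}\to0$ and $f_{B_k}(y_{k+1})=f(x_k)+v_k\to0$. So a piece with $\ell(0)<0$ is eventually inactive. Further, $z_k\in\operatorname{conv}G(A_k)$ tends to $0$, and (2.5) gives (a).

The maximum of a balanced set of linear cuts is nonnegative. Thus $f_{B_k}\ge0$, and Lemma 2.2 gives (b).

If $f(x_k)=0$, the run stops by (b). If $f(x_k)>0=f(y_{k+1})$, then step $k$ is a Serious Step, and the run stops one iteration later. This proves (c).

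By (b), the distance of the iterates from any $\bar x\in X^*$ no longer increases. In the limit, $\|\bar x\|\le\|x_k-\bar x\|$. Hence $\|x_k\|\le2\operatorname{dist}(x_k,X^*)$, and (2.4) with $B=P$ gives (d).

Finally, $y_{k+1}$ is the projection of $x_k$ onto $\{\bar\ell_k\le0\}$. The set $X_{B_{k+1}}$ is contained in this set, and by (c) it does not contain $y_{k+1}$. So $\operatorname{dist}(x_k,X_{B_k})$ increases strictly with each Null Step. No bundle can recur in a series of Null Steps, and (e) follows. □

*Remark.* By (a) and (b), $y_{k+1}$ is orthogonal to $G(A_k)$. Suppose that the gradients of every balanced set of linear pieces span the same space as those of all linear pieces. Then $f(y_{k+1})=0$ for large $k$, contrary to (c), so every selection strategy stops. This covers (1.7). It also covers Goffin's function, whose only balanced set is $P$ itself.

## 3. Reset with a reserve: Finite convergence

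### 3.1. Guards

Let $S$ be a finite set of cuts and $G:=G(S)$. Let

$$V:=\operatorname{cone}G\cap(-\operatorname{cone}G),\qquad d:=\dim V,$$

and let $\pi$ be the orthogonal projection onto $V^\perp$.

If a positive combination of elements of $G$ lies in $V$, then each of its terms lies in $V$. This has three consequences: $V=\operatorname{cone}(G\cap V)$; the set $S$ is balanced exactly when $G\cap V\ne\emptyset$; and $0\notin\operatorname{conv}\pi(G\setminus V)$.

Let $c$ be the point of least norm in $\operatorname{conv}\pi(G\setminus V)$, with $c:=0$ if $G\subset V$. Then for $g\in G$

$$c^Tg=0\ \text{ if } g\in V,\qquad c^Tg\ge\|c\|^2>0\ \text{ if } g\notin V.\tag{3.1}$$

The *type* of $S$ consists of $V$, $c$, and the information whether $S$ is balanced. A *guard* of $S$ is a subset of the same type which has at most $\max\{2d,1\}$ cuts with gradient in $V$ and at most $n-d$ other cuts.

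We order types by their *height* $(\beta,d,1/\|c\|)$, compared lexicographically. Here $\beta=1$ for balanced sets and $\beta=0$ otherwise, and the last entry is read as $0$ if $c=0$.

**LEMMA 3.1.**

- (a) *Every $S$ has a guard.*
- (b) *If $S\subset S'$, then $S'$ has the same type as $S$ or a strictly greater height.*
- (c) *If $g^Tu\le0$ for all $g\in G(S)$, then $u\perp V$ and $c^Tu\le0$.*

*Proof.* Ad (a): By Steinitz's theorem (see [2]), a set which positively spans a $d$-dimensional space has a subset of at most $2d$ elements which does the same. Apply this to $G\cap V$. If $d=0$, take instead one constant cut, if $S$ has one.

If $c\ne0$, it is a convex combination of points $\pi g$ in the hyperplane $\{u\in V^\perp\mid c^Tu=\|c\|^2\}$. By Carathéodory's theorem, $n-d$ of them suffice. The cuts chosen in these two steps form a guard.

Ad (b): Passing to a larger set preserves balancedness and can only enlarge $V$. If $V$ is unchanged, then $\operatorname{conv}\pi(G\setminus V)$ can only grow. Either it ceases to be empty, or $c$ is unchanged, or $c$ becomes strictly shorter.

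Ad (c): The functional $u$ is nonpositive on the subspace $V$, so it vanishes there. Hence $(\pi g)^Tu=g^Tu\le0$ for all $g\in G$, and so $c^Tu\le0$. □

The part of a guard outside $V$ plays the role of the corral in Wolfe's nearest point method [15].

### 3.2. Selection with $2n+1$ cuts

Let $J_{\max}\ge2n+1$. Call $\ell\in B_k$ *dispensable* if $B_k\setminus\{\ell\}$ is sufficient. In this subsection nothing is deleted while $|B_k|<J_{\max}$, and one dispensable cut is deleted when $|B_k|=J_{\max}$. Such a cut exists because $J_{\max}\ge n+2$.

A *window* is an interval of iteration indices. To each window we attach a reserve, which is empty at its first index.

(3.2) **Recommendation at iteration $k$ of a window:**

1. Put $S_k:=(R_k\cap B_k)\cup A_k$, and let $R_{k+1}$ be a guard of $S_k$.
2. If $|B_k|=J_{\max}$, recommend a dispensable cut, choosing one outside $R_{k+1}$ if possible.

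Ties are broken by some fixed rule. The window is *obeyed* if every cut deleted during it is the recommended one.

**PROPOSITION 3.2.** *There is a number $K$, depending only on $P$ and $m_1$, such that an infinite run has only finitely many obeyed windows of length $K$.*

*Proof* (by contradiction). Let $\gamma\in(0,L]$ be a lower bound for the nonzero values of $\|c\|$ over all subsets of $P$. (For $L=0$ the run stops at once.) Choose an integer $s\ge1$ with

$$(1-m_1)^s<\frac{\kappa\gamma}{4L^2},\tag{3.3}$$

and put $K:=N(N+1)(s+1)$. Consider an obeyed window of length $K$ that starts late enough for Lemmas 2.2 and 2.3 to apply. All sets $S_k$ in this window are balanced and consist of linear pieces. We show (i) that the reserve is never damaged, (ii) that its type stays fixed over many Serious Steps, and (iii) that this is impossible.

Ad (i): Let $V$, $d$, $\pi$ belong to $S_k$, and put $y:=y_{k+1}$. Since $S_k\subset B_k$, Lemmas 2.3 and 3.1(c) give $0\ne y\perp V$. We also have $y\perp G(A_k)$. Thus $\pi G(A_k)$ lies in the space $V^\perp\cap y^\perp$, which has dimension $n-d-1$.

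Now $x_k-y\in\operatorname{cone}G(A_k)$. By Carathéodory's theorem for cones there is $A'\subset A_k$ with

$$|A'|\le n-d-1,\qquad x_k-y\in V+\operatorname{cone}G(A').$$

Put $B':=R_{k+1}\cup A'$. Then $y\in X_{B'}$, and $x_k-y$ is a nonnegative combination of gradients of cuts in $B'$ that vanish at $y$. Hence $y$ is the projection of $x_k$ onto $X_{B'}$. Since $B'$ is a balanced set of linear pieces, Lemma 2.2 shows that it is sufficient. Moreover,

$$|B'|\le\max\{2d,1\}+(n-d)+(n-d-1)\le2n.$$

A full bundle therefore contains a cut outside $B'$, and this cut is dispensable. As the window is obeyed, $R_{k+1}\subset B_{k+1}$.

Ad (ii): By (i), $S_{k+1}$ contains a guard of $S_k$. By Lemma 3.1(b), a type that has been left never recurs. There are at most $N$ types, so the window contains $(N+1)(s+1)$ consecutive iterations with the same $V$ and $c$. By Lemma 2.3(e), they include $s+1$ Serious Steps. Let $x'$ and $x''$ be the iterates produced by the first and the last Serious Step of this stretch.

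Ad (iii): Lemma 3.1(c) gives $x',x''\perp V$ and $c^Tx'\le0$. The vector $x'-x''\ne0$ is a nonnegative combination of gradients that satisfy (3.1). Applying $\pi$, we may write

$$x'-x''=\sum_{g\notin V}\mu_g\,\pi g,\qquad\mu_g\ge0.$$

In particular $c\ne0$, and

$$\|c\|\,\|x''\|\ge c^T(x'-x'')\ge\|c\|^2\sum\mu_g\ge\frac{\|c\|^2}L\big(\|x'\|-\|x''\|\big).$$

Since $\gamma\le\|c\|\le L$, we obtain $\|x''\|\ge\frac\gamma{2L}\|x'\|$.

On the other hand, $v_k=-f(x_k)$, so each Serious Step multiplies $f$ by less than $1-m_1$. Lemma 2.3(d) then gives

$$\|x''\|\le\frac2\kappa(1-m_1)^sf(x')\le\frac{2L}\kappa(1-m_1)^s\|x'\|.$$

As $x'\ne0$, the two estimates contradict (3.3). □

**THEOREM 3.3.** *Assume (1.2), (1.4), and $J_{\max}\ge2n+1$. For every problem (1.1), every starting point, and every $m_1\in(0,1)$, the following hold.*

- (a) *If the recommendation (3.2) is followed in the windows $[2^j,2^{j+1})$, $j=0,1,\dots$, then iteration (1.3) stops at a minimizer after finitely many steps.*
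- (b) *If the deleted cut is drawn uniformly at random from the dispensable ones, then the same is true with probability one.*

*Proof.* In case (a), an infinite run would have an obeyed window of length $K$ starting at $2^j$ for every large $j$. Proposition 3.2 excludes this.

In case (b), divide the indices into consecutive windows of length $K$. The recommended cut is determined before the draw. Hence, conditionally on the past, the probability that a given window is obeyed or that the run has stopped by its end is at least $J_{\max}^{-K}$. Almost surely this event occurs for infinitely many windows, and by Proposition 3.2 the run is then finite. □

Neither strategy needs to know $K$. In case (b) the reserve appears only in the proof.

### 3.3. Aggregation with $n+3$ cuts

A guard can be *compressed* to at most $n+1$ cuts without changing its type. For $d=0$ there is nothing to do. For $d\ge1$, consider the cuts with gradient in $V$. Keep $d$ of them whose gradients $g_1,\dots,g_d$ form a basis of $V$. Discard the rest, after forming one convex combination of the cuts with gradient in $V$ whose g radient is a positive multiple of $-(g_1+\dots+g_d)$.

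The bundle will now be $B_k=R_k\cup\{\tilde\ell_k,\ell_k\}$, where $R_1:=\emptyset$ and $\tilde\ell_1:=\ell_1$. It has at most $n+3$ cuts.

(3.4) **Reset with aggregation:**

1. If $f(x_k)-\ell(x_k)>|v_k|^{1/3}$ for some $\ell\in R_k$, put $R_{k+1}:=\emptyset$.
2. Otherwise, if $R_k\cup\{\ell_k\}$ has the same type as $R_k$, put $R_{k+1}:=R_k$.
3. Otherwise let $R_{k+1}$ be a compressed guard of $R_k\cup\{\ell_k\}$.

Put $\tilde\ell_{k+1}:=\bar\ell_k$ in case 2, and $\tilde\ell_{k+1}:=\bar\ell_k-2^{-k}$ in cases 1 and 3.

The downshift marks the information gathered before a change of the reserve as inexact. This will force its weight in later aggregates to vanish quickly.

**LEMMA 3.4.** *In an infinite run with reset (3.4), we have $\sum_k\|x_{k+1}-x_k\|<\infty$. Case 2 occurs for all large $k$, and the final reserve $R$ consists of linear cuts.*

*Proof.* Insert the projection of $x_k$ onto $X^*$ into the subproblem. By (2.4), for large $k$,

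$$|v_k|\ge W_k\ge f(x_k)-\frac{f(x_k)^2}{2\underline t\kappa^2}\ge\frac12f(x_k).$$

Late Serious Steps therefore satisfy

$$f(x_{k+1})\le\Big(1-\frac{m_1}2\Big)f(x_k),\qquad\|x_{k+1}-x_k\|^2\le T|v_k|\le\frac T{m_1}f(x_k).$$

Summing a geometric series, we find a constant $C_0$ with

$$\|x_k\|\le\sum_{j\ge k}\|x_{j+1}-x_j\|\le C_0|v_k|^{1/2}\quad\text{for large }k.$$

So for large $k$, every linear cut satisfies $f(x_k)-\ell(x_k)\le2L\|x_k\|\le|v_k|^{1/3}$. Also $\ell_k$ is linear for large $k$, because $y_k\to0$. If case 1 occurs at such a late index, then all later reserves consist of linear cuts, and case 1 never occurs again.

After the last occurrence of case 1, each occurrence of case 3 increases the height. The entries $\beta$ and $d$ change only finitely often. While $V$ is fixed, the members of the reserve with gradient outside $V$ are pieces, so $c$ takes only finitely many values. Hence case 3 occurs only finitely often.

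Finally, each $\ell\in R$ satisfies $0\le f(x_k)-\ell(x_k)\le|v_k|^{1/3}$ for all large $k$, and so $\ell(0)=0$. □

**THEOREM 3.5.** *Assume (1.2) and (1.4). For every problem (1.1), every starting point, and every $m_1\in(0,1)$, iteration (1.3) with reset (3.4) stops at a minimizer after finitely many steps.*

*Proof* (by contradiction). Suppose the run is infinite. Let $k_0$ be the last index at which case 1 or 3 occurs; it exists because case 3 occurs for $k=1$. Put

$$\ell^0:=\tilde\ell_{k_0+1},\qquad\delta:=2^{-k_0},\qquad S:=R\cup\{\ell_k\mid k>k_0\}.$$

Then $\ell^0(0)\le-\delta$, and $S$ is finite. All $g\in G(S)$ satisfy (3.1) with the $V$ and $c$ of $R$. By induction, for $k>k_0$,

$$\bar\ell_k\in\nu_k\ell^0+(1-\nu_k)\operatorname{conv}S\quad\text{with }\nu_k\in[0,1],\qquad\text{hence}\quad\bar\ell_k(0)\le-\nu_k\delta.\tag{3.5}$$

Since $\bar\ell_k(0)=f(x_k)-\sigma_k-z_k^Tx_k\to0$, we get $\nu_k\to0$. Together with $z_k\to0$ this gives $0\in\operatorname{conv}G(S)$. By (3.1), some $\ell\in S$ has its gradient in $V$. Then $R\cup\{\ell\}$ is balanced, and so is $R$, which has the same type. Thus $f_R\ge0$.

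It follows that $f(x_k)>0$ for $k>k_0$, since otherwise $v_k=0$. As $x_k\to0$, there are infinitely many Serious Steps. For a Serious Step $k>k_0$, (3.5) gives

$$0\le f_R(x_{k+1})\le\bar\ell_k(x_{k+1})\le z_k^Tx_{k+1}-\nu_k\delta.\tag{3.6}$$

Because $t_kz_k=x_k-x_{k+1}$, this implies

$$\|x_{k+1}\|\le\|x_k\|,\qquad t_k\nu_k\le\delta^{-1}\|x_k-x_{k+1}\|\,\|x_{k+1}\|.$$

Put $C:=\operatorname{cone}G(S)$. We have $x_{k+1}=\sum t_jz_j$, where the sum runs over the Serious Steps $j>k$. By (3.5) and Lemma 3.4,

$$\operatorname{dist}(x_{k+1},C)\le L\sum t_j\nu_j\le\frac L\delta\|x_{k+1}\|\sum_{j>k}\|x_{j+1}-x_j\|=o(\|x_{k+1}\|).$$

Let $u$ be a cluster point of $x_{k+1}/\|x_{k+1}\|$ along the Serious Steps. Then $\|u\|=1$ and $u\in C$. From (3.6) and $z_k\to0$ we get $f_R(u)\le0$, so Lemma 3.1(c) gives $u\perp V$ and $c^Tu\le0$. But by (3.1), an element of $C$ with $c^Tu\le0$ lies in $V$. Hence $u=0$, a contradiction. □

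## 4. Counterexamples

In both examples all pieces are linear and $X^*=\{0\}$. The starting point is scaled by a factor $\rho>0$, which is chosen last and sufficiently small. The conclusions hold for every oracle (1.2) and every choice of $t_k\in[\underline t,T]$.

**LEMMA 4.1.** *Suppose that all pieces are linear, that $B_k$ is balanced, and that $\|x_k\|<\underline t\kappa$. Under any selection strategy, for all $j\ge k$ up to termination, $y_{j+1}$ is the projection of $x_j$ onto $X_{B_j}$ and $v_j=-f(x_j)$.*

*Proof.* For $j=k$ this is Lemma 2.2. Since $X_{B_k}$ is a cone, $\|y_{k+1}\|\le\|x_k\|$ and $\|z_k\|\le\|x_k\|/\underline t<\kappa$. By (2.5), every sufficient subset of $B_k$ is balanced. Hence the hypotheses hold again at $k+1$. □

### 4.1. Deletion by age

The iterates will pass through many steps that reduce $f$ but leave the norm of $x$ about the same. During these steps the bundle forgets the cuts it will need next. One further step then shrinks $x$ drastically and starts the next round.

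**THEOREM 4.2.** *For every integer $M\ge1$ and every $m_1\in(0,1)$ there are a problem (1.1) in $\mathbb R^4$ with a unique minimizer and a starting point with the following property. No selection strategy stops if it discards every cut that has been inactive in $M$ consecutive subproblems.*

*Proof.* Let $\eta>0$ be small. In $\mathbb R^3$ define

$$\Omega(\xi_1,\xi_2,\xi_3):=(\xi_2,\xi_1,-\xi_3),\qquad b:=(0,\eta,\sqrt{1-\eta^2}),\qquad\theta_i:=1-i/M,$$

$$u_i:=e_1+\theta_ib\quad(0\le i\le M),\qquad q_i:=b-\theta_{i+1}e_1\quad(0\le i<M),\qquad q_M:=e_1-\tfrac\eta2\Omega u_0.$$

Put $\omega:=(1-m_1)/(4M)$ and $a_i:=\omega^iq_i$ for $0\le i\le M$. Extend the sequences by $u_{i+M+1}:=\Omega u_i$ and $a_{i+M+1}:=\Omega a_i$. Since $\Omega$ is an orthogonal involution, they have period $2M+2$. Define

$$h(u):=\max\Big\{\max_ia_i^Tu,\ \eta\|u\|_\infty\Big\},\qquad f(u,s):=\max\{h(u),|s|\}.$$

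For $0\le i<M$ and $0\le l\le M$, direct calculation gives

$$\begin{aligned}
q_i^Tu_l&=(i+1-l)/M,\\
q_i^T\Omega u_l&=\eta-\theta_l(1-\eta^2)-\eta\theta_{i+1}\theta_l,\\
q_M^T\Omega u_l&=-\tfrac\eta2(1-\theta_l).
\end{aligned}\tag{4.1}$$

We claim that for small $\eta$ and all $l\ge0$:

- (i) The projection of $u_l$ onto $\{u\mid a_l^Tu\le0\}$ is $\gamma_lu_{l+1}$ with $\gamma_l>0$.
- (ii) $a_l^Tu_j<0$ for $l+2\le j\le l+M+1$.
- (iii) $a_l$ is the only piece that attains $h(u_l)>0$.
- (iv) $h(\gamma_lu_{l+1})<(1-m_1)h(u_l)$.

By symmetry it suffices to consider $0\le l\le M$.

Ad (i): For $l<M$, the vectors $q_l$ and $u_{l+1}$ form an orthogonal basis of the span of $e_1$ and $b$, and $q_l^Tu_l>0$. Thus $\gamma_l=(1+\theta_l\theta_{l+1})/(1+\theta_{l+1}^2)\in(0,2]$. For $l=M$ we have the orthogonal decomposition $u_M=q_M+\frac\eta2u_{M+1}$, so $\gamma_M=\eta/2$.

Ad (ii): This is read off from (4.1). The middle line is needed only for indices with $\theta_l\ge1/M$.

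Ad (iii): First put $\eta=0$. Then $a_l^Tu_l\ge\omega^l/M$, while $a_i^Tu_l\le\omega^{l+1}$ for $l<i\le M$. All other pieces are nonpositive at $u_l$. Since $\omega<1/M$, the maximizer is unique, and this persists for small $\eta$.

Ad (iv): As $\eta\to0$, the ratio $h(\gamma_lu_{l+1})/h(u_l)$ tends to a limit of at most $2M\omega<1-m_1$ if $l<M$. It tends to $0$ if $l=M$.

Now start at $x_1:=\rho(u_0,\Lambda)$, where $(1-m_1)\Lambda>h(u_0)$. The first cut is $+s$. For small $\rho$, the first trial point $(\rho u_0,\rho\Lambda-t_1)$ gives a Null Step and the cut $-s$. From here on Lemma 4.1 applies. The second step is a Serious Step to $\rho(u_0,0)$, where the oracle returns $a_0$.

Suppose that the iterate is a positive multiple of $(u_l,0)$. Suppose also that the bundle contains $a_l$, and otherwise only cuts among $\pm s$ and $a_{l-M},\dots,a_{l-1}$, with negative indices omitted. By (i) and (ii), the trial point is the corresponding multiple of $(\gamma_lu_{l+1},0)$, and the older $a_j$ are inactive there. By (iv) the step is a Serious Step, and by (iii) the oracle returns $a_{l+1}$. If $a_{l-M}$ is still present, it has now been inactive $M$ times in a row and is discarded. The situation therefore repeats with $l+1$ in place of $l$, and $v_k=-f(x_k)<0$ for all $k\ge2$. □

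*Remark.* On this run every iteration brings in a piece that is not in the bundle. Hence the theorem also applies if, with $J_{\max}\le M$, a full bundle loses the cut that has been inactive longest. It applies as well if a full bundle loses all cuts with zero multiplier, which is the strategy of [14, §2.5]. By contrast, Theorem 3.3 shows that random deletion with nine cuts stops almost surely on all of these problems.

### 4.2. Selection with too few cuts

In the next example, consecutive iterates need almost disjoint sets of $n$ cuts in order to reach the solution. The descent test accepts a Serious Step just when one needed cut is still missing.

**THEOREM 4.3.** *Let $3\le p\le n$ and $1-1/(p-1)<m_1<1$. There are a nonsingular $n\times n$ matrix $A$ and a starting point such that, for $f(x)=\|Ax\|_\infty$, no run of any selection strategy with $|B_k|\le n+p-4$ for all $k$ stops.*

*Proof.* Put $\bar\varepsilon:=(1-m_1)/(2-m_1)$. Then $p\bar\varepsilon<1$ and $\bar\varepsilon/(1-\bar\varepsilon)=1-m_1$. For small $\delta>0$ put $\varepsilon:=\bar\varepsilon-\delta^2$ and

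$$(\varepsilon_j,w_j):=\begin{cases}(\varepsilon,\ 1),&j\le p\quad(\textit{light}\text{ indices}),\\(\delta,\ \bar\varepsilon/\delta),&j>p\quad(\textit{heavy}\text{ indices}).\end{cases}$$

We take $\delta$ so small that $\delta\le\varepsilon$, $\bar\varepsilon\le2\varepsilon$, and

$$\sum_j\varepsilon_j<1-\delta^2,\qquad\frac\varepsilon{1-\varepsilon}<1-m_1<\frac\varepsilon{1-\varepsilon-\delta}.\tag{4.2}$$

For a set $U$ of indices put $\tau_U:=(1-\sum_{j\in U}\varepsilon_j)^{-1}$, and write $\tau$ when $U=\{1,\dots,n\}$.

The matrix $H:=\operatorname{diag}(1/\varepsilon_j)-\mathbf 1\mathbf 1^T$ is positive definite by (4.2) and the Cauchy–Schwarz inequality. Its inverse is $\operatorname{diag}(\varepsilon_j)+\tau(\varepsilon_j\varepsilon_l)_{j,l}$. We use the coordinates $r:=H^{-1/2}x$, so that $r_j=b_j^Tx$ with linearly independent vectors $b_j$. Define

$$f(x):=\max_jw_j|r_j|,$$

and denote the pieces $\pm w_jr_j$ by $j^\pm$.

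We start at $r=\rho e_1$, where the oracle returns $1^+$. The first trial point has coordinates $\rho e_1-t_1H^{-1}e_1$. There the piece $1^-$ has the value $t_1\varepsilon(1+\tau\varepsilon)-\rho$, and all other pieces are at most $t_1\varepsilon\tau\bar\varepsilon$. Since $\tau(\bar\varepsilon-\varepsilon)=\tau\delta^2<1$, for small $\rho$ we obtain a Null Step and $B_2=\{1^+,1^-\}$. From here on Lemma 4.1 applies.

We show that the following situation persists, up to a change of all signs:

> (4.3) The iterate is $r=\rho'e_i$ with $\rho'>0$ and $i$ light. The bundle contains $i^+$. The set $U:=\{j\ne i\mid j^-\notin B_k\}$ contains a light index.

It holds for $k=2$. Assume (4.3), and by homogeneity take $\rho'=1$. We claim that the trial point has the coordinates

$$r^+:=-\tau_U\sum_{j\in U}\varepsilon_je_j.\tag{4.4}$$

This point lies in $X_{B_k}$, since $r^+\le0$ and $r_j^+=0$ whenever $j^-\in B_k$. Its difference from $x_k$ is $\sum_j\mu_jb_j$ with $\mu=H(e_i-r^+)$. The entries of $e_i-r^+$ add up to $\tau_U$, and so

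$$\mu_i=\frac1\varepsilon-\tau_U>0,\qquad\mu_j=0\ \text{ for } j\in U,\qquad\mu_j=-\tau_U<0\ \text{ otherwise.}\tag{4.5}$$

Thus the difference is a positive combination of the gradients of the cuts

$$i^+\quad\text{and}\quad j^-\ \ (j\notin U,\ j\ne i).\tag{4.6}$$

These belong to $B_k$ and vanish at $r^+$, which proves the claim. Since the $b_j$ are independent, every sufficient set contains all cuts in (4.6).

*Case $|U|\ge2$.* By (4.2), $f(y_{k+1})\ge\varepsilon\tau_U>1-m_1$, so we have a Null Step. The oracle returns $j^-$ for some $j\in U$. If $U$ contains a heavy index, then $j$ is heavy, because $\bar\varepsilon>\varepsilon$. The cuts (4.6) are retained. Hence (4.3) holds again, with $U\setminus\{j\}$ in place of $U$.

*Case $U=\{j\}$.* Here $j$ is light, and $f(y_{k+1})=\varepsilon/(1-\varepsilon)<1-m_1$. We have a Serious Step to a negative multiple of $e_j$, and the oracle returns $j^-$.

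The bundle $B_k$ contains the $n-1$ cuts (4.6). It cannot also contain all $p-2$ cuts $l^+$ with $l$ light and $l\ne i,j$, since that would make $n+p-3$ cuts. One of these is therefore missing from $B_{k+1}$. So (4.3) holds again, with the signs reversed and $j$ in place of $i$.

In both cases $v_k=-f(x_k)<0$, and the run never stops. □

For instance, if $n\ge6$ and $m_1>4/5$, then the bundle size $n+2$ is too small for every selection strategy. Taking $p=n$ and combining with Theorem 3.3, we obtain the answer to our question up to an additive constant.

**COROLLARY 4.4.** *Let $n\ge3$. Let $J^*(n)$ be the least bundle size for which, for every $m_1\in(0,1)$, some selection strategy makes (1.3) stop on all problems (1.1) in $\mathbb R^n$ under (1.2) and (1.4). Then*

$$2n-3\le J^*(n)\le2n+1.$$

### 4.3. The inner iteration of BT

Both examples apply to the BT-algorithm without a lower bound on $t$. Multiply $f$ by a positive constant so that $TL\le1$; this does not affect the projections. Let $\underline t$ be the initial value of $t$. The inner iteration [14, (2.17)] accepts a Null Step without reducing $t$ whenever

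$$|f(x_k)-f(y_{k+1})|\le\|z_{k-1}\|+\sigma_{k-1},\qquad z_0:=\nabla\ell_1,\quad\sigma_0:=0.\tag{4.7}$$

For $k=1$ the left side is at most $TL\|z_0\|$, so (4.7) holds. Later Null Steps occur only in §4.2. There $f(y_{k+1})\le\bar\varepsilon\tau_Uf(x_k)\le2f(x_k)$ by (4.5), and for small $\rho$ we get

$$|f(x_k)-f(y_{k+1})|\le f(x_k)\le|v_{k-1}|\le\|z_{k-1}\|+\sigma_{k-1}.$$

Hence $t$ is never reduced. Increases of $t$ before a Serious Step do not change the trial point.

*Remark.* Some questions remain open. We have not determined $J^*(n)$ exactly. For a fixed small $m_1$, Theorem 4.3 gives no information, and fewer than $2n-3$ cuts may then suffice for a suitable selection strategy. Finally, Theorems 3.3 and 3.5 use the lower bound $\underline t$, and they give no useful bound on the number of iterations.

## REFERENCES

[1] R. CORREA AND C. LEMARÉCHAL, *Convergence of some algorithms for convex minimization*, Math. Programming, 62 (1993), pp. 261–275.

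[2] C. DAVIS, *Theory of positive linear dependence*, Amer. J. Math., 76 (1954), pp. 733–746.

[3] M. DÍAZ AND B. GRIMMER, *Optimal convergence rates for the proximal bundle method*, SIAM J. Optim., 33 (2023), pp. 424–454.

[4] M.C. FERRIS, *Finite termination of the proximal point algorithm*, Math. Programming, 50 (1991), pp. 359–366.

[5] A. FRANGIONI, *Generalized bundle methods*, SIAM J. Optim., 13 (2002), pp. 117–156.

[6] A.J. HOFFMAN, *On approximate solutions of systems of linear inequalities*, J. Res. Nat. Bur. Standards, 49 (1952), pp. 263–265.

[7] K.C. KIWIEL, *Methods of Descent for Nondifferentiable Optimization*, Springer-Verlag, Berlin, 1985.

[8] K.C. KIWIEL, *Proximity control in bundle methods for convex nondifferentiable minimization*, Math. Programming, 46 (1990), pp. 105–122.

[9] K.C. KIWIEL, *Exact penalty functions in proximal bundle methods for constrained convex nondifferentiable minimization*, Math. Programming, 52 (1991), pp. 285–302.

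[10] Z. LIN AND Z. ZHANG, *Proximal bundle methods: Global linear convergence under piecewise smoothness and universal acceleration*, preprint, arXiv:2609.11480, 2026.

[11] T.S. MOTZKIN AND I.J. SCHOENBERG, *The relaxation method for linear inequalities*, Canad. J. Math., 6 (1954), pp. 393–404.

[12] C.H.J. PANG, *Set intersection problems: Supporting hyperplanes and quadratic programming*, Math. Programming, 149 (2015), pp. 329–359.

[13] A. RUSZCZYŃSKI, *A regularized decomposition method for minimizing a sum of polyhedral functions*, Math. Programming, 35 (1986), pp. 309–333.

[14] H. SCHRAMM AND J. ZOWE, *A version of the bundle idea for minimizing a nonsmooth function: Conceptual idea, convergence analysis, numerical results*, SIAM J. Optim., 2 (1992), pp. 121–152.

[15] P. WOLFE, *Finding the nearest point in a polytope*, Math. Programming, 11 (1976), pp. 128–149.
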